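\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode,hyperref}

\newtheorem{thr}{Theorem}[section]
\newtheorem{lemma}[thr]{Lemma}
\newtheorem{prop}[thr]{Proposition}
\newtheorem{coroll}[thr]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thr]{Definition}
\newtheorem{ass}[thr]{Assumption}

\newcommand{\ev}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Rb}{\overline{R}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\clip}{clip}

\title{A Square-Root Law for the Curses of Horizon and Dimension\\ in Policy Optimization via Importance Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Importance sampling lets a policy search method reuse a batch of trajectories, but only near the parameters that generated it. The squared radius of this region is inversely proportional to the horizon $H$ under action noise, and to the number of parameters $d$ under parameter noise. We ask how much of this loss is forced when the exploration can be designed freely, at a fixed noise level in the actions. For policies that are Lipschitz in their parameters, the answer is $\sqrt{\min\{H,d\}}$, up to constants if $d\ge H$ and up to logarithms otherwise. The rate $\sqrt H$ comes from a one-line change to the rollout: after each action, the agent takes a small gradient step on the log-likelihood of that action. For every smooth stochastic policy and in every environment, this lowers the bound on the Fisher information of a trajectory from order $H$ to order $\sqrt H$. We derive a surrogate objective for the modified agent, and obtain the rate $\sqrt d$ by combining the same step with an online learner. Finally, we prove a matching lower bound for all exploration schemes and all off-policy estimators.
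\end{abstract}

\section{Introduction}
Policy search methods usually explore in one of two ways. \emph{Action-based} methods perturb each action independently~\cite{williams}, while \emph{parameter-based} methods perturb the policy parameters once per episode~\cite{sehnke}. Since interaction is expensive, many algorithms of both kinds make several updates with one batch of trajectories, correcting for the change of policy by Importance Sampling (IS)~\cite{ppo,pois}. How far they can move on one batch depends on how fast the trajectory distribution changes with the parameters.

Metelli, Papini, Faccio and Restelli~\cite{pois} made this dependence explicit. Their algorithm, POIS, penalizes an IS estimate through the R\'enyi divergence between the target and behavioral distributions, which is locally a quadratic form in the Fisher Information Matrix (FIM). They developed an action-based and a parameter-based version and met an obstacle in each. The divergence grows with the horizon $H$ in the first, and with the number of parameters $d$ in the second. They remarked that the two effects resemble each other. Indeed, if the played action must stay within $\alpha$ of the nominal one, the FIM can be as large as $H/\alpha^2$ under action noise and $d/\alpha^2$ under parameter noise.

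Later work improved the estimator~\cite{poisjmlr,optimist,subg}, compared the two kinds of noise~\cite{vemula,deploy}, and established convergence rates for a given stochastic policy~\cite{rtpg,paczolay,cesani}. Temporally correlated exploration has also been studied, mostly experimentally~\cite{sde,vanhoof,gsde,pink}. To our knowledge, none of this work improves on the factor $\min\{H,d\}$ for general policies and environments, or shows it to be necessary. Appendix~\ref{apx:related} gives a fuller comparison.

In this paper, we show that the two curses can be reduced to their square roots, and no further. After computing what the usual noise achieves (Section~\ref{sec:white}), we introduce \emph{self-fitting}, in which the agent fits its parameters to its own actions during the episode. For any smooth stochastic policy it gives a FIM of order $\sqrt H$, with no dependence on $d$ and no mixing assumption (Section~\ref{sec:self}). We then treat all Lipschitz policy classes. We obtain the bounds $6\sqrt H/\alpha^2$ and $\widetilde O(\sqrt d/\alpha^2)$, and show that one batch supports accurate evaluation up to distance about $\alpha/\min\{H,d\}^{1/4}$, in place of $\alpha/\min\{H,d\}^{1/2}$ (Section~\ref{sec:opt}). Beyond that distance, on an explicit policy class, every exploration scheme and every estimator needs exponentially many trajectories (Section~\ref{sec:lower}). All proofs are in Appendix~\ref{apx:proofs}.

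\section{Preliminaries}
\label{sec:prelim}
We consider Markov Decision Processes (MDPs) with horizon $H$ and arbitrary measurable dynamics. A trajectory $\tau=(s_0,a_0,\dots,s_{H-1},a_{H-1})$ has return $R(\tau)\in[0,\Rb]$. Norms are Euclidean for vectors and spectral for matrices. The letters $c$ and $C$ denote positive universal constants, and $n=\min\{H,d\}$.

A \emph{Lipschitz class} is a family of deterministic policies $u_\theta:\mathcal S\to\R$, $\theta\in\R^d$, such that $|u_\theta(s)-u_{\theta'}(s)|\le\|\theta-\theta'\|$ for every $s$. No regularity in $s$ is required beyond measurability. Scalar actions are only a convenience: an action with $j$ coordinates can be produced in $j$ steps, which replaces $H$ by $jH$.

An \emph{exploration scheme} assigns to each $\theta\in\R^d$ a randomized, history-dependent policy, without knowledge of the MDP. It may log auxiliary random draws, which we regard as part of $\tau$. We write $p_\theta$ for the law of $\tau$ and for its density, $J(\theta)=\ev_{p_\theta}[R(\tau)]$ for the expected return, and $w_{\theta'/\theta}=p_{\theta'}/p_\theta$ for the importance weight.

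\begin{defi}
A scheme has \emph{tolerance} $\alpha$ for the class $(u_\theta)$ if
\[
\ev_{p_\theta}\big[(a_t-u_\theta(s_t))^2\big]\le\alpha^2\qquad\text{for every MDP, every $\theta$ and every $t$.}
\]
Its \emph{Fisher constant} is the least $\kappa$ such that
\begin{equation}\label{eq:kappa}
\int\big(\sqrt{p_{\theta'}}-\sqrt{p_\theta}\big)^2\le\frac\kappa4\|\theta'-\theta\|^2\qquad\text{for every MDP and all $\theta,\theta'$.}
\end{equation}
\end{defi}

For regular families, $\kappa$ is the supremum of $\|\mathcal F(\theta)\|$, where $\mathcal F(\theta)=\ev_{p_\theta}[\nabla\log p_\theta\nabla\log p_\theta^T]$ is the FIM. The form~\eqref{eq:kappa} lets the lower bound cover irregular schemes too.

Some constraint such as tolerance is needed, since an agent that ignores $\theta$ has $\kappa=0$. Tolerance also controls the loss from switching the exploration off, a step studied in~\cite{deploy}. If the action-value function of $u_\theta$ at time $t$ is $L_t$-Lipschitz in the action, the performance difference identity~\cite{kakade} shows that $J(\theta)$ is within $\alpha\sum_tL_t$ of the return of $u_\theta$. This guarantee is the same for all schemes of tolerance $\alpha$.

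\section{Exploration via White Noise}
\label{sec:white}
The two standard schemes are special cases of
\begin{equation}\label{eq:white}
a_t=u_{\theta+\sigma_PZ}(s_t)+\sigma_A\xi_t,
\end{equation}
where $Z\sim\mathcal N(0,I_d)$ is drawn once per episode and the $\xi_t\sim\mathcal N(0,1)$ are independent. Using both kinds of noise together does not help in the worst case.

\begin{prop}\label{prop:white}
For every Lipschitz class, some scheme~\eqref{eq:white} has tolerance $\alpha$ and $\kappa\le n/\alpha^2$. There is a Lipschitz class for which every scheme~\eqref{eq:white} of tolerance $\alpha$ has $\kappa\ge n/\alpha^2$.
\end{prop}

Action noise fails because $H$ noisy measurements of one direction can be averaged. Parameter noise fails because it hides all $d$ directions at once, and a nonlinear policy can react to the length of the whole perturbation. We would like to perturb only the directions that the episode actually measures.

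\section{Exploration via Self-Fitting}
\label{sec:self}
In this section $\pi_x(a|s)$, $x\in\R^d$, is a stochastic policy on an arbitrary action space. We write
\[
g=\nabla_x\log\pi_x(a|s),\qquad B=\nabla_x^2\log\pi_x(a|s).
\]

\begin{ass}\label{ass:smooth}
The density $\pi_x(a|s)$ is positive and twice continuously differentiable in $x$. For all $x$ and $s$, with $a\sim\pi_x(\cdot|s)$, the usual identities $\ev[g]=0$ and $\ev[B]=-\ev[gg^T]$ hold. Moreover, $\ev\|g\|^2\le G^2$, and $\ev\|B\omega\|^2\le\beta^2$ for every unit vector $\omega$.
\end{ass}

Conditions of this type are standard~\cite{smoothing}. They hold for fixed-variance Gaussian policies and for softmax policies, whenever the mean or the logits have bounded first and second derivatives in $x$. Running $\pi_\theta$ unchanged gives $\kappa\le HG^2$, and this can be attained.

\begin{algorithm}[h]
\caption{Self-fitting rollout with parameters $\theta$ and step size $\eta$}
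\label{alg:self}
\begin{algorithmic}
\State $x_0=\theta$
\For{$t=0,\dots,H-1$}
\State Observe $s_t$ and play $a_t\sim\pi_{x_t}(\cdot|s_t)$
\State $x_{t+1}=x_t+\eta\,\nabla_x\log\pi_{x_t}(a_t|s_t)$
\EndFor
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:self} uses no rewards, and $x_H$ is discarded at the end of the episode. The importance weight is still model-free. We run the same recursion on the logged trajectory, starting from $x'_0=\theta'$, and obtain
\[
w_{\theta'/\theta}(\tau)=\prod_{t=0}^{H-1}\frac{\pi_{x'_t}(a_t|s_t)}{\pi_{x_t}(a_t|s_t)}.
\]

\begin{thr}\label{thr:self}
Under Assumption~\ref{ass:smooth}, in every MDP and for all $\theta$ and $t\le H$, Algorithm~\ref{alg:self} satisfies
\[
\ev\|x_t-\theta\|^2\le\eta^2G^2H,\qquad \|\mathcal F(\theta)\|\le\frac{\exp(\eta^2\beta^2H)}{2\eta},
\]
and the second bound also holds for $\kappa$. In particular, for $0<\rho\le G/\beta$ and $\eta=\rho/(G\sqrt H)$,
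\[
\ev\|x_t-\theta\|^2\le\rho^2,\qquad \kappa\le\frac{eG}{2\rho}\sqrt H.
\]
\end{thr}

The update acts differently on the two sides of the weight. For the agent that generated the actions it has mean zero, so the parameters diffuse by only $\eta\sqrt H$. For an agent with other parameters it is a learning step, which pulls $x'_t$ toward $x_t$ along the directions in which the two policies can be told apart. Each unit of information revealed removes about $2\eta$ from the squared distance between them. The total information is therefore of order $1/\eta$.

For linear Gaussian policies this argument is exact on every trajectory. It bounds the quantity $d_2(p_{\theta'}\|p_\theta)=\ev_{p_\theta}[w_{\theta'/\theta}^2]$ used by POIS, at all distances.

\begin{prop}\label{prop:linear}
Let $\pi_x(\cdot|s)=\mathcal N(x^T\phi(s),\sigma^2)$ with $\|\phi(s)\|\le1$, and let $\eta=\sigma^2/\sqrt H$. Then Algorithm~\ref{alg:self} has tolerance $\sqrt2\sigma$ for $u_\theta=\theta^T\phi$, and
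\[
d_2(p_{\theta'}\|p_\theta)\le\exp\big(\sqrt H\,\|\theta'-\theta\|^2/\sigma^2\big).
\]
\end{prop}

Without self-fitting, the exponent can equal $H\|\theta'-\theta\|^2/\sigma^2$.

\section{Policy Optimization via Self-Fitting}
\label{sec:opt}
We now return to Lipschitz classes and then turn the bounds into guarantees for importance sampling.

\subsection{The Square-Root Law}
\begin{thr}\label{thr:upper}
For every Lipschitz class, every $H$ and every $\alpha>0$, there is an exploration scheme of tolerance $\alpha$, with model-free importance weights, such that
\[
\kappa\le\frac1{\alpha^2}\min\Big\{6\sqrt H,\ C\sqrt d\,\log^4(2Hd)\Big\}.
\]
\end{thr}

For the first bound, we replace $u$ by a uniformly close smooth class $v$, add Gaussian action noise, and apply Algorithm~\ref{alg:self}. We use the regularization of Lasry and Lions~\cite{lasry}, because its constants do not depend on $d$.

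The second bound comes from shortening the effective horizon to about $d$. Algorithm~\ref{alg:lazy} keeps a set of candidate parameters and proposes their median action. It uses the running parameters $x$ only to accept or reject the proposal. Each rejection halves the set, so there are $O(d\log 2d)$ rejections. We show that self-fitting, applied to these decisions, costs the square root of the number of rejections rather than of the number of steps.

\begin{algorithm}[h]
\caption{Lazy self-fitting rollout with parameters $\theta$, step size $\eta$ and threshold $\Gamma$}
\label{alg:lazy}
\begin{algorithmic}
\State $x=\theta$; draw and log $y=\theta+Z$, with $Z\sim\mathcal N(0,I_d)$
\State $\mathcal C=y+\mathcal C_0$, where $\mathcal C_0$ is a fixed $1$-net inside the ball of radius $d$, with $|\mathcal C_0|\le(3d)^d$
\For{$t=0,\dots,H-1$}
\State Observe $s_t$
\While{$\mathcal C\ne\emptyset$}
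\State $\mu=$ lower median of $(v_\vartheta(s_t))_{\vartheta\in\mathcal C}$
\State Draw and log $o\in\{-1,0,1\}$ from $\pi_x(o)\propto\exp\big(o\,(v_x(s_t)-\mu)-\Gamma|o|\big)$
\State $x\gets x+\eta\nabla_x\log\pi_x(o)$
\State \textbf{if} $o=0$ \textbf{then} exit the while loop
\State $\mathcal C\gets\{\vartheta\in\mathcal C:\ o\,(v_\vartheta(s_t)-\mu)>0\}$
\EndWhile
\State Play $a_t=\mu$ if $\mathcal C\neq\emptyset$, and $a_t=v_y(s_t)$ otherwise
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Surrogate Objective}
As in~\cite{pois}, we apply Cantelli's inequality to an IS estimate. We truncate the weights~\cite{ionides,optimist}, setting $\overline w=\min\{w_{\theta'/\theta},2\}$. Their variance is then controlled by $\kappa$ alone.

\begin{prop}\label{prop:surrogate}
Consider a scheme with Fisher constant $\kappa$ and fix $\theta,\theta'$ with $p_{\theta'}\ll p_\theta$. Let $\tau_1,\dots,\tau_N$ be i.i.d.\ from $p_\theta$, and let $\widehat\Delta=\frac1N\sum_i(\overline w(\tau_i)-1)R(\tau_i)$. For $0<\delta<1$, with probability at least $1-\delta$,
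\begin{equation}\label{eq:surrogate}
J(\theta')-J(\theta)\ge\widehat\Delta-\Rb\,\|\theta'-\theta\|\sqrt{\frac{3(1-\delta)\kappa}{2\delta N}}.
\end{equation}
Moreover, $0\le J(\theta')-J(\theta)-\ev\widehat\Delta\le\Rb\kappa\|\theta'-\theta\|^2/2$.
\end{prop}

The right-hand side of~\eqref{eq:surrogate} can be optimized offline in place of the POIS objective. Like the bound in~\cite{pois}, it concerns a fixed $\theta'$, so an optimized $\theta'$ should be certified on held-out trajectories.

The truncation bias above is quadratic in the step. With a slightly smaller $\eta$, it can be made negligible on almost the whole region $\kappa\|\theta'-\theta\|^2\le1$.

\begin{thr}\label{thr:reach}
For every Lipschitz class, every $H$, $\alpha>0$ and $0<\varepsilon<1$, there is a scheme of tolerance $\alpha$, with model-free weights, for which the following holds in every MDP. If
\[
\|\theta'-\theta\|\le\frac{c\,\alpha}{n^{1/4}\log^3(2Hd/\varepsilon)},
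\]
then $p_{\theta'}(E)\le2p_\theta(E)+\varepsilon$ for every event $E$. Consequently, for each such $\theta'$, with probability at least $1-\delta$ over $N$ independent trajectories from $p_\theta$,
\[
\Big|\frac1N\sum_{i=1}^N\overline w(\tau_i)R(\tau_i)-J(\theta')\Big|\le\Rb\Big(\varepsilon+\sqrt{\frac{2\log(2/\delta)}N}\Big).
\]
\end{thr}

\section{Lower Bound}
\label{sec:lower}
The next result places no restriction on the memory, the noise distribution or the running time of the scheme.

\begin{thr}\label{thr:lower}
Let $n=\min\{H,d\}\ge1024$ and $\alpha>0$. There are a Lipschitz class and deterministic dynamics with the following property. For every scheme of tolerance $\alpha$ and every integer $1\le m\le n/1024$, there are $\theta,\theta'$ and a set $E$ of action sequences such that
\[
\|\theta'-\theta\|^2\le\frac{C\alpha^2m}{\sqrt n},\qquad p_{\theta'}(E)\ge\frac12,\qquad p_\theta(E)\le4^{-m}.
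\]
\end{thr}

\begin{coroll}\label{cor:lower}
For this class, every scheme of tolerance $\alpha$ has $\kappa\ge c\sqrt n/\alpha^2$. For the pair in Theorem~\ref{thr:lower}, $d_2(p_{\theta'}\|p_\theta)\ge4^{m-1}$. Furthermore, take any estimator of $J(\theta')$ that observes $N\le4^m/3$ trajectories from $p_\theta$ and their rewards. For some reward function with returns in $[0,1]$, it errs by at least $1/4$ with probability at least $1/3$.
\end{coroll}

Let $\kappa^\star$ be the best Fisher constant achievable at tolerance $\alpha$ for the worst Lipschitz class. Theorem~\ref{thr:upper} and Corollary~\ref{cor:lower} give
\[
\kappa^\star=\Theta\big(\sqrt H/\alpha^2\big)\ \text{ if }d\ge H,\qquad
\kappa^\star=\widetilde\Theta\big(\sqrt{\min\{H,d\}}/\alpha^2\big)\ \text{ in general},
\]
where the tilde hides powers of $\log(Hd)$. Also, as long as $N\le e^{cn}$, a batch of $N\ge2$ trajectories cannot guarantee evaluation beyond distance $O(\alpha\sqrt{\log N}/n^{1/4})$. The radius in Theorem~\ref{thr:reach} is thus optimal up to logarithms.

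\section{Discussion and Conclusions}
The horizon and the dimension enter the importance weights through one quantity, $\sqrt{\min\{H,d\}}$. The linear factors met by action-based and parameter-based methods come from their choice of noise. The square root cannot be removed by any choice of noise or of estimator.

The results have limits. The objective $J$ is the return of the exploring agent, and its closeness to the nominal return rests on a condition like the one in Section~\ref{sec:prelim}. For nonlinear policies we control the FIM and the truncated weights, not the untruncated $d_2$. Algorithm~\ref{alg:self} costs one gradient per step, but the regularization of a nonsmooth class and the candidate set of Algorithm~\ref{alg:lazy} are not efficient in general. The lower bound is a worst case over classes, and structured classes may allow more. We have not run experiments. An efficient scheme with rate $\sqrt d$ and an empirical study of self-fitting on long episodes are natural next steps.

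{\small
\begin{thebibliography}{99}
\bibitem{cesani} L.~Cesani, M.~Papini, and M.~Restelli. Variance-reduced policy gradient is nearly minimax-optimal. arXiv:2610.13692, 2026.
\bibitem{metric} K.~Chatzikokolakis, M.~E. Andr\'es, N.~E. Bordenabe, and C.~Palamidessi. Broadening the scope of differential privacy using metrics. In \emph{PETS}, 2013.
\bibitem{dinur} I.~Dinur and K.~Nissim. Revealing information while preserving privacy. In \emph{PODS}, 2003.
\bibitem{yekhanin} C.~Dwork and S.~Yekhanin. New efficient attacks on statistical disclosure control mechanisms. In \emph{CRYPTO}, 2008.
\bibitem{pink} O.~Eberhard, J.~Hollenstein, C.~Pinneri, and G.~Martius. Pink noise is all you need: Colored noise exploration in deep reinforcement learning. In \emph{ICLR}, 2023.
\bibitem{fong} E.~Fong, C.~Holmes, and S.~G. Walker. Martingale posterior distributions. \emph{J. R. Stat. Soc. B}, 85, 2023.
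\bibitem{hassibi} B.~Hassibi, A.~H. Sayed, and T.~Kailath. $H^\infty$ optimality of the LMS algorithm. \emph{IEEE Trans. Signal Process.}, 44, 1996.
\bibitem{holmes} C.~Holmes and S.~G. Walker. Statistical inference with exchangeability and martingales. \emph{Phil. Trans. R. Soc. A}, 381, 2023.
\bibitem{ionides} E.~L. Ionides. Truncated importance sampling. \emph{J. Comput. Graph. Stat.}, 17, 2008.
\bibitem{kakade} S.~Kakade and J.~Langford. Approximately optimal approximate reinforcement learning. In \emph{ICML}, 2002.
\bibitem{lasry} J.-M. Lasry and P.-L. Lions. A remark on regularization in Hilbert spaces. \emph{Israel J. Math.}, 55, 1986.
\bibitem{littlestone} N.~Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. \emph{Machine Learning}, 2, 1988.
\bibitem{liu} Q.~Liu, L.~Li, Z.~Tang, and D.~Zhou. Breaking the curse of horizon: Infinite-horizon off-policy estimation. In \emph{NeurIPS}, 2018.
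\bibitem{pois} A.~M. Metelli, M.~Papini, F.~Faccio, and M.~Restelli. Policy optimization via importance sampling. In \emph{NeurIPS}, 2018. arXiv:1809.06098.
\bibitem{poisjmlr} A.~M. Metelli, M.~Papini, N.~Montali, and M.~Restelli. Importance sampling techniques for policy optimization. \emph{JMLR}, 21, 2020.
\bibitem{subg} A.~M. Metelli, A.~Russo, and M.~Restelli. Subgaussian and differentiable importance sampling for off-policy evaluation and learning. In \emph{NeurIPS}, 2021.
\bibitem{rtpg} A.~Montenegro, F.~Mansutti, M.~Mussi, M.~Papini, and A.~M. Metelli. Reusing trajectories in policy gradients enables fast convergence. In \emph{ICML}, 2026. arXiv:2506.06178.
\bibitem{deploy} A.~Montenegro, M.~Mussi, A.~M. Metelli, and M.~Papini. Learning optimal deterministic policies with stochastic policy gradients. In \emph{ICML}, 2024. arXiv:2405.02235.
\bibitem{nt} A.~Nikolov and H.~Tang. Private online release of adaptive linear queries. arXiv:2611.05602, 2026.
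\bibitem{ntu} A.~Nikolov, H.~Tang, and J.~Ullman. Online matrix factorization, online private query release, and online discrepancy minimization. arXiv:2605.08358, 2026.
\bibitem{paczolay} G.~Paczolay, M.~Papini, A.~M. Metelli, I.~Harmati, and M.~Restelli. Sample complexity of variance-reduced policy gradient: weaker assumptions and lower bounds. arXiv:2610.03165, 2026.
\bibitem{optimist} M.~Papini, A.~M. Metelli, L.~Lupo, and M.~Restelli. Optimistic policy optimization via multiple importance sampling. In \emph{ICML}, 2019.
\bibitem{smoothing} M.~Papini, M.~Pirotta, and M.~Restelli. Smoothing policies and safe policy gradients. \emph{Machine Learning}, 111, 2022.
\bibitem{precup} D.~Precup, R.~S. Sutton, and S.~Singh. Eligibility traces for off-policy policy evaluation. In \emph{ICML}, 2000.
\bibitem{gsde} A.~Raffin, J.~Kober, and F.~Stulp. Smooth exploration for robotic reinforcement learning. In \emph{CoRL}, 2021.
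\bibitem{roth} A.~Roth and T.~Roughgarden. Interactive privacy via the median mechanism. In \emph{STOC}, 2010.
\bibitem{sde} T.~R\"uckstie{\ss}, M.~Felder, and J.~Schmidhuber. State-dependent exploration for policy gradient methods. In \emph{ECML PKDD}, 2008.
\bibitem{ppo} J.~Schulman, F.~Wolski, P.~Dhariwal, A.~Radford, and O.~Klimov. Proximal policy optimization algorithms. arXiv:1707.06347, 2017.
\bibitem{sehnke} F.~Sehnke, C.~Osendorfer, T.~R\"uckstie{\ss}, A.~Graves, J.~Peters, and J.~Schmidhuber. Parameter-exploring policy gradients. \emph{Neural Networks}, 23, 2010.
\bibitem{vanhoof} H.~van Hoof, D.~Tanneberg, and J.~Peters. Generalized exploration in policy search. \emph{Machine Learning}, 106, 2017.
\bibitem{vemula} A.~Vemula, W.~Sun, and J.~A. Bagnell. Contrasting exploration in parameter and action space: A zeroth-order optimization perspective. In \emph{AISTATS}, 2019.
\bibitem{williams} R.~J. Williams. Simple statistical gradient-following algorithms for connectionist reinforcement learning. \emph{Machine Learning}, 8, 1992.
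\end{thebibliography}}

\appendix
\section*{Index of the Appendix}
\begin{itemize}
\item[--] Appendix~\ref{apx:related} compares the results with earlier work and credits the tools we use.
\item[--] Appendix~\ref{apx:proofs} contains the proofs.
\end{itemize}

\section{Related Works}
\label{apx:related}
\begin{table}[h]
\centering
\caption{Worst-case value of $\alpha^2\kappa$ over Lipschitz classes, at tolerance $\alpha$.}
\label{tab:comp}
\begin{tabular}{lll}
\toprule
Exploration & $\alpha^2\kappa$ & Result\\
\midrule
Action noise, as in action-based POIS & $H$ & proof of Proposition~\ref{prop:white}\\
Parameter noise, as in parameter-based POIS & $d$ & proof of Proposition~\ref{prop:white}\\
Both together & $\min\{H,d\}$ & Proposition~\ref{prop:white}\\
Self-fitting & $\le6\sqrt H$ & Theorem~\ref{thr:upper}\\
Lazy self-fitting & $\widetilde O(\sqrt d)$ & Theorem~\ref{thr:upper}\\
Any scheme & $\Omega(\sqrt{\min\{H,d\}})$ & Corollary~\ref{cor:lower}\\
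\bottomrule
\end{tabular}
\end{table}

The closest theoretical treatment is that of Montenegro et al.~\cite{deploy}, who study the trade-off between noise level and learning speed for Lipschitz deterministic policies under white noise. Table~\ref{tab:comp} shows what is gained by leaving that family. Per-decision weights~\cite{precup} and stationary density ratios~\cite{liu} address the horizon by changing the estimator, using additive rewards or revisited states. Our upper bounds change the trajectory distribution and use neither property. The convergence analyses~\cite{rtpg,paczolay,cesani} take the stochastic policy as given. The closest algorithm is that of van Hoof et al.~\cite{vanhoof}, whose parameters follow a Markov chain within the episode. In self-fitting, by contrast, the parameters are driven by the actions. This confines their motion to the measured directions and makes them a deterministic function of $\theta$ and $\tau$.

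Several ingredients are known from other fields. Recursions like that of Algorithm~\ref{alg:self} are used to sample martingale posteriors~\cite{fong,holmes}. The energy inequality in Proposition~\ref{prop:linear} is the classical one for the LMS filter~\cite{hassibi}. Algorithm~\ref{alg:lazy} builds on the halving algorithm~\cite{littlestone} and on its use in the median mechanism~\cite{roth}. The decoder in Theorem~\ref{thr:lower} is the Hadamard reconstruction attack~\cite{dinur,yekhanin}. What we add there is an embedding of that attack in a Lipschitz class, at distance $n^{-1/4}$ per bit.

Theorem~\ref{thr:reach} can also be read as a statement about privacy in the Euclidean metric~\cite{metric}. It answers $H$ adaptive Lipschitz queries with error $\widetilde O(H^{1/4})$, where composition of the Gaussian mechanism gives $\widetilde O(H^{1/2})$. The recent online mechanisms~\cite{ntu,nt} concern linear queries.

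\section{Proofs and Derivations}
\label{apx:proofs}

\subsection{White noise}
\begin{proof}[Proof of Proposition~\ref{prop:white}]
Let $r=\|\theta'-\theta\|$. The left side of~\eqref{eq:kappa} equals $2(1-\int\sqrt{p_\theta p_{\theta'}})$. The choice $(\sigma_P,\sigma_A)=(0,\alpha)$ has tolerance $\alpha$. Integrating out the actions from last to first gives $\int\sqrt{p_\theta p_{\theta'}}\ge\exp(-Hr^2/8\alpha^2)$, so $\kappa\le H/\alpha^2$. The choice $(\alpha/\sqrt d,0)$ also has tolerance $\alpha$. Data processing gives $\int\sqrt{p_\theta p_{\theta'}}\ge\exp(-dr^2/8\alpha^2)$, so $\kappa\le d/\alpha^2$.

Conversely, take two states with $u_\theta(s)=\|\theta\|$ and $u_\theta(s')=\theta_1$. Tolerance at $s$ with $\theta=0$ forces $d\sigma_P^2+\sigma_A^2\le\alpha^2$. If the MDP stays in $s'$, the average action is Gaussian with mean $\theta_1$ and variance $\sigma_P^2+\sigma_A^2/H\le\alpha^2/n$. By data processing and letting $r\to0$, $\kappa$ is at least the inverse of this variance.
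\end{proof}

\subsection{Self-fitting}
Below, $\ev_t$ is the conditional expectation given everything that precedes the $t$-th draw from $\pi$, including the current state. We write $g_t,B_t$ for the values of $g,B$ at that draw, and $F_t=\ev_t[g_tg_t^T]=-\ev_t[B_t]$.

\begin{proof}[Proof of Theorem~\ref{thr:self}]
The process $x_t-\theta=\eta\sum_{j<t}g_j$ is a martingale, which gives the first bound.

For a fixed trajectory, $x_t$ is a continuously differentiable function of $\theta$. Fix a unit vector $\omega$ and let $\dot x_t$ be the derivative of $x_t$ in direction $\omega$. Then
\[
\dot x_0=\omega,\qquad\dot x_{t+1}=(I+\eta B_t)\dot x_t.
\]
The density $p_\theta(\tau)$ is $\prod_t\pi_{x_t}(a_t|s_t)$ times factors that do not depend on $\theta$. Hence the score in direction $\omega$ is
\[
S=\omega^T\nabla_\theta\log p_\theta(\tau)=\sum_tg_t^T\dot x_t.
\]
Since $\dot x_t$ is determined before the $t$-th draw, the summands are martingale differences. Define
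\[
V_t=\sum_{j<t}\dot x_j^TF_j\dot x_j,\qquad W_t=\|\dot x_t\|^2+2\eta V_t.
\]
Then $W_0=1$, and expanding $\|\dot x_{t+1}\|^2$ gives
\begin{equation}\label{eq:energy}
W_{t+1}-W_t=2\eta\,\dot x_t^T(B_t+F_t)\dot x_t+\eta^2\|B_t\dot x_t\|^2.
\end{equation}
The first term has conditional mean zero, so $\ev_tW_{t+1}\le(1+\eta^2\beta^2)W_t$. It follows that
\[
\omega^T\mathcal F(\theta)\omega=\ev S^2=\ev V_H\le\frac{\ev W_H}{2\eta}\le\frac{\exp(\eta^2\beta^2H)}{2\eta}.
\]
Finally, the derivative of $\sqrt{p_\theta}$ in direction $\omega$ is $S\sqrt{p_\theta}/2$. Integrating along the segment from $\theta$ to $\theta'$ and applying the Cauchy--Schwarz inequality shows that $\kappa\le\sup\ev S^2$, where the supremum is over MDPs, $\theta$ and $\omega$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:linear}]
Here $G=1/\sigma$, so $\ev\|x_t-\theta\|^2\le\sigma^2$. The fresh action noise adds $\sigma^2$ to the squared error, which gives the tolerance.

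Let $\phi_t=\phi(s_t)$ and $\Delta_t=x'_t-x_t$. On every trajectory, $\Delta_{t+1}=(I-H^{-1/2}\phi_t\phi_t^T)\Delta_t$. Thus $\|\Delta_{t+1}\|^2\le\|\Delta_t\|^2-H^{-1/2}(\phi_t^T\Delta_t)^2$, and so
\[
\sum_t(\phi_t^T\Delta_t)^2\le\sqrt H\|\theta'-\theta\|^2.
\]
The $t$-th factor of the weight has conditional second moment $\exp((\phi_t^T\Delta_t)^2/\sigma^2)$. Therefore $w_{\theta'/\theta}^2\exp(-\sum_t(\phi_t^T\Delta_t)^2/\sigma^2)$ has mean one, and the claim follows.
\end{proof}

\subsection{Self-fitting with few active steps}
We need a version of Theorem~\ref{thr:self} that counts only some of the draws and also gives tail bounds. Consider an agent that may first log $y=\theta+Z$ with $Z\sim\mathcal N(0,I_d)$. It then makes $T$ draws from distributions $\pi_x(\cdot\,|\,\text{history})$, starting at $x_0=\theta$ and applying the self-fitting update after each. Its actions are functions of the logged history. The distributions satisfy the differentiability condition and the two identities of Assumption~\ref{ass:smooth}.

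Some outcomes are designated \emph{active}, and $q_t$ is the conditional probability that draw $t$ is active. We call the agent \emph{$M$-sparse}, for $M\ge1$, if every history has at most $M$ active draws and
\begin{equation}\label{eq:sparse}
\|g_t\|\le3,\qquad\|B_t\|\le3,\qquad\ev_t\|g_t\|^2\le9q_t,\qquad\ev_t\|B_t\|^2\le9q_t.
\end{equation}

\begin{lemma}\label{lem:mult}
Let $k\ge1$ and $0<b\le1/(10k\sqrt M)$. For an $M$-sparse agent, let $U_0=1$ and $U_{t+1}=U_t(1+D_t)$ be an adapted process with
\[
|D_t|\le5b,\qquad\ev_tD_t\le b^2q_t,\qquad\ev_tD_t^2\le9b^2q_t.
\]
Then $\ev U_T\le5/4$ and $\Pr(\max_tU_t\ge e)\le\frac54e^{-k}$.
\end{lemma}
\begin{proof}
Since $|kD_t|\le1/2$, we have $1/2\le(1+D_t)^k\le1+kD_t+k^2D_t^2$. Let $\zeta=20k^2b^2\le1/(5M)$. Then
\[
\ev_t\big[(1+D_t)^k(1-\zeta\ind\{\text{draw $t$ is active}\})\big]\le1+10k^2b^2q_t-\zeta q_t/2=1.
\]
Let $K_t\le M$ count the active draws before $t$. The display shows that $U_t^k(1-\zeta)^{K_t}$ is a nonnegative supermartingale. Also $(1-\zeta)^{K_t}\ge1-M\zeta\ge4/5$. Hence $\ev U_T\le(\ev U_T^k)^{1/k}\le5/4$. The tail bound follows from the maximal inequality for nonnegative supermartingales.
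\end{proof}

\begin{lemma}\label{lem:sparse}
Let $k\ge1$ and $\eta=1/(90k\sqrt M)$. In every MDP, an $M$-sparse agent satisfies:
\begin{enumerate}
\item[(i)] $\Pr(\max_t\|x_t-\theta\|>2)\le\frac54e^{-k}$;
\item[(ii)] $\kappa\le1/\eta$;
\item[(iii)] if $\|\theta'-\theta\|\le\sqrt\eta\,(\log2)/(k+2)$, then $p_{\theta'}(E)\le2p_\theta(E)+e^{-k/2}$ for every event $E$.
\end{enumerate}
\end{lemma}
\begin{proof}
We apply Lemma~\ref{lem:mult} twice, with $b=3\eta$.

(i) Take $U_t=1+\|x_t-\theta\|^2$, so that $D_t=(2\eta g_t^T(x_t-\theta)+\eta^2\|g_t\|^2)/U_t$. Since $2\|x_t-\theta\|\le U_t$, we have $|D_t|\le2\eta\|g_t\|$. Also $\ev_tD_t\le\eta^2\ev_t\|g_t\|^2$. By~\eqref{eq:sparse} the lemma applies, and (i) follows.

(ii) Take $U_t=W_t$ from~\eqref{eq:energy}, and recall that $\|\dot x_t\|^2\le W_t$. As $\|F_t\|\le3$, we get $|D_t|\le4b+b^2\le5b$ and $\ev_tD_t\le b^2q_t$. The term $\dot x_t^T(B_t+F_t)\dot x_t$ is the centered version of $\dot x_t^TB_t\dot x_t$, so
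\[
(\ev_tD_t^2)^{1/2}\le(2\eta+3\eta^2)(\ev_t\|B_t\|^2)^{1/2}\le3b\sqrt{q_t}.
\]
Thus $\ev W_T\le5/4$ and $\Pr(\max_tW_t\ge e)\le\frac54e^{-k}$. The score is now $S=S_T$, where
\[
S_t=\omega^TZ+\sum_{j<t}g_j^T\dot x_j,
\]
and the first term is absent if $y$ is not logged. Hence $\ev S^2\le1+\ev V_T\le1+5/(8\eta)\le1/\eta$. This bounds $\kappa$ as in Theorem~\ref{thr:self}.

(iii) While $W_t<e$, we have $\sqrt\eta\,|g_t^T\dot x_t|\le3\sqrt{e\eta}\le1$. Since $e^z\le1+z+z^2$ for $z\le1$, the two processes $\exp(\pm\sqrt\eta S_t-\eta(1+V_t))$, stopped when $W_t\ge e$, are supermartingales with mean at most one. If they are never stopped, then $\eta(1+V_T)\le\eta+e/2<2$. With $\Lambda=(k+2)/\sqrt\eta$, Markov's inequality gives
\[
\Pr(|S|\ge\Lambda)\le2e^{-k}+\tfrac54e^{-k}\le4e^{-k}
\]
at every parameter value.

Let $\psi(r)=p_{\theta+r\omega}(E)$. Since $\ev|S|$ is uniformly bounded, Fubini's theorem shows that $\psi$ is absolutely continuous, with derivative $\ev_{p_{\theta+r\omega}}[S\ind_E]$. Splitting at $|S|=\Lambda$ and using the Cauchy--Schwarz inequality,
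\[
\psi'\le\Lambda\psi+2e^{-k/2}/\sqrt\eta\le\Lambda(\psi+e^{-k/2}).
\]
So $\psi(r)+e^{-k/2}\le e^{\Lambda r}(\psi(0)+e^{-k/2})$, which gives (iii) for $\Lambda r\le\log2$.
\end{proof}

\subsection{Lipschitz classes}
\paragraph{Scaling.} For $\lambda>0$, the class $u_{\lambda\theta}/\lambda$ is again Lipschitz. Take a scheme for it, run the scheme at $\theta/\lambda$, and multiply its actions by $\lambda$. The result is a scheme for $u$, with tolerance and parameter distances multiplied by $\lambda$ and with $\kappa$ divided by $\lambda^2$. It therefore suffices to prove each statement for one convenient tolerance.

\paragraph{Regularization.} The theorem of Lasry and Lions~\cite{lasry} concerns the envelope
\[
\widetilde f(x)=\sup_y\inf_z\Big\{f(z)+\frac{\|y-z\|^2}{2\lambda_1}-\frac{\|x-y\|^2}{2\lambda_2}\Big\},\qquad\lambda_1>\lambda_2>0.
\]
For $1$-Lipschitz $f$, it is $1$-Lipschitz, it satisfies $f-\lambda_1/2\le\widetilde f\le f$, and its gradient is Lipschitz with constant $\max\{1/\lambda_2,1/(\lambda_1-\lambda_2)\}$. Apply this to $\theta\mapsto u_\theta(s)$ with $(\lambda_1,\lambda_2)=(2,1)$. Then add $1/2$, and convolve with a smooth probability density supported in the ball of radius $1/2$. We obtain a class $v$, smooth in the parameters, with
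\begin{equation}\label{eq:v}
|v_x(s)-u_x(s)|\le1,\qquad\|\nabla_xv_x(s)\|\le1,\qquad\|\nabla_x^2v_x(s)\|\le1.
\end{equation}
It is measurable in $s$, since the extrema may be taken over rational points.

\begin{lemma}\label{lem:lazy}
Let $M=1+\lfloor d\log_2(3d)\rfloor$, $\Gamma=\log(d^2(H+M))$, $k\ge1+2\log d$ and $\eta=1/(90k\sqrt M)$. Then Algorithm~\ref{alg:lazy} is $M$-sparse and has tolerance $2\Gamma+24$.
\end{lemma}
\begin{proof}
The net $\mathcal C_0$ exists by the usual volume bound. Call a draw active if $o\ne0$. An active draw keeps at most half of $\mathcal C$, and no draws are made once $\mathcal C$ is empty. So there are at most $M$ active draws, and at most $T=H+M$ draws in total. We pad to length $T$ with trivial inactive draws, for which $g=B=0$.

The median $\mu$ is a function of the logged history. Differentiating $\log\pi_x(o)$ gives
\[
g=(o-\ev_to)\nabla v,\qquad B=(o-\ev_to)\nabla^2v-\mathrm{Var}_t(o)\,\nabla v\nabla v^T.
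\]
Since $\mathrm{Var}_t(o)\le\ev_to^2=q_t\le1$, the bounds~\eqref{eq:v} imply~\eqref{eq:sparse}.

We turn to the tolerance. Every action equals $v_\vartheta(s_t)$ for some $\vartheta$ within distance $d$ of $y$. Its error $|a_t-u_\theta(s_t)|$ is thus always at most $1+d+\|Z\|$. The event $\|Z\|>d$ contributes at most $9\,\ev\|Z\|^4/d^2\le27$ to the mean squared error.

Write $z=v_x(s_t)-\mu$. Call a draw \emph{bad} if $o\ne0$ and $oz\le3$, or if $o=0$ and $|z|>2\Gamma$. The normalizing constant of $\pi_x$ is at least $\max\{1,e^{|z|-\Gamma}\}$. So each draw is bad with conditional probability at most $(2e^3+1)e^{-\Gamma}$. By Lemma~\ref{lem:sparse}(i), the probability that some draw is bad or that $\|x-\theta\|$ ever exceeds $2$ is at most $43/d^2$. When this happens and $\|Z\|\le d$, the error is at most $3d$. This case contributes at most $387$.

In the remaining case, the initial set $\mathcal C$ contains a point $\vartheta^*$ with $\|\vartheta^*-\theta\|\le1$, and $|v_{\vartheta^*}(s_t)-v_x(s_t)|\le3$ at every draw. Every active draw has $oz>3$, so $\vartheta^*$ is never removed. Each action is then a median accepted with $|z|\le2\Gamma$, and its error is at most $2\Gamma+3$. In total, the mean squared error is at most $(2\Gamma+3)^2+414\le(2\Gamma+24)^2$.
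\end{proof}

\begin{proof}[Proof of Theorem~\ref{thr:upper}]
For the first bound, use Algorithm~\ref{alg:self} with $\pi_x(\cdot|s)=\mathcal N(v_x(s),1)$ and $\eta=1/(2\sqrt H)$. With $\xi=a-v_x(s)$, we have $g=\xi\nabla v$ and $B=\xi\nabla^2v-\nabla v\nabla v^T$. Assumption~\ref{ass:smooth} thus holds with $G=1$ and $\beta^2=2$. Theorem~\ref{thr:self} gives $\kappa\le\sqrt{eH}$ and $\ev\|x_t-\theta\|^2\le1/4$. Hence
\[
\ev(a_t-u_\theta(s_t))^2\le1+\ev(1+\|x_t-\theta\|)^2\le13/4.
\]
After scaling, $\alpha^2\kappa\le\frac{13}4\sqrt{eH}<6\sqrt H$.

For the second bound, use Algorithm~\ref{alg:lazy} with $k=1+2\log d$. After scaling, Lemmas~\ref{lem:sparse}(ii) and~\ref{lem:lazy} give
\[
\alpha^2\kappa\le90k\sqrt M(2\Gamma+24)^2\le C\sqrt d\log^4(2Hd).
\]
Its weight is the Gaussian density ratio for $y$ times the probability ratios of the logged draws, so it is model-free. We take the better of the two schemes.
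\end{proof}

\subsection{Importance sampling bounds}
\begin{proof}[Proof of Proposition~\ref{prop:surrogate}]
For every $w\ge0$,
\[
(\min\{w,2\}-1)^2\le6(\sqrt w-1)^2,\qquad(w-2)_+\le2(\sqrt w-1)^2.
\]
The first inequality uses $(1+\sqrt2)^2<6$, and the second uses $(\sqrt w-2)^2\ge0$. By~\eqref{eq:kappa}, $\ev(\sqrt{w_{\theta'/\theta}}-1)^2\le\kappa\|\theta'-\theta\|^2/4$. Now
\[
J(\theta')-J(\theta)-\ev\widehat\Delta=\ev[(w_{\theta'/\theta}-2)_+R],
\]
which gives both bounds on the bias. Also $\mathrm{Var}\,\widehat\Delta\le3\Rb^2\kappa\|\theta'-\theta\|^2/(2N)$. By Cantelli's inequality, $\ev\widehat\Delta\ge\widehat\Delta-\sqrt{(1-\delta)\mathrm{Var}\,\widehat\Delta/\delta}$ with probability at least $1-\delta$. This proves~\eqref{eq:surrogate}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thr:reach}]
Let $k=1+2\log(d/\varepsilon)$, so that $e^{-k/2}\le\varepsilon$, and take $\eta$ as in Lemma~\ref{lem:sparse}.

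If $d<H$, use Algorithm~\ref{alg:lazy} as in Lemma~\ref{lem:lazy}. If $H\le d$, use Algorithm~\ref{alg:self} with $a=v_x(s)+\xi$, where $\xi$ is standard logistic. In that case
\[
g=\tanh(\xi/2)\nabla v,\qquad B=\tanh(\xi/2)\nabla^2v-\frac{\nabla v\nabla v^T}{2\cosh^2(\xi/2)}.
\]
This agent is $H$-sparse, with all draws active. Its tolerance is at most $\pi/\sqrt3+1+\eta\sqrt H\le3$.

In both cases, Lemma~\ref{lem:sparse}(iii) gives $p_{\theta'}(E)\le2p_\theta(E)+\varepsilon$ up to distance $cM^{-1/4}k^{-3/2}$. Here $M\le Cn\log(2Hd)$, and the tolerance is at most $C\log(2Hd)$. Scaling gives the stated radius.

Taking $E=\{w_{\theta'/\theta}>2\}$ shows that $\ev(w_{\theta'/\theta}-2)_+\le\varepsilon$, so the estimator has bias at most $\varepsilon\Rb$. Its summands lie in $[0,2\Rb]$, and Hoeffding's inequality completes the proof.
\end{proof}

\subsection{Lower bound}
\begin{proof}[Proof of Theorem~\ref{thr:lower}]
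Let $\ell$ be the largest power of two with $\ell\le n$, so that $m\le\ell/512$. Let $A\in\{\pm1\}^{\ell\times\ell}$ be a Hadamard matrix, $A^TA=\ell I$. Set $\gamma=2^{-7}$ and $r^2=\gamma/\sqrt\ell$. By scaling, we may assume $\alpha=\gamma^2$.

\emph{The class.} The state consists of the time $t$ and the past actions. The policies use only $t$ and the first $\ell$ parameters. Let $\clip$ be the projection onto $[-1/2,1/2]$, and index the rows of $A$ by $t=0,\dots,\ell-1$. Define
\[
f_t(\theta)=r^2\sum_{i=1}^\ell A_{ti}\cos(\theta_i/r),\qquad
D(\theta)=r\Big(\sum_{i=1}^\ell\sin^2(\theta_i/r)\Big)^{1/2},
\]
\[
u_\theta(t)=\clip(f_t(\theta))\,(1-D(\theta))_+,
\]
and $u_\theta(t)=0$ for $t\ge\ell$. The function $D$ is $1$-Lipschitz and $\|\nabla f_t\|=D$. Hence $u_\theta(t)$ is locally Lipschitz in $\theta$, with gradient norm at most $D(1-D)_++1/2\le3/4$ almost everywhere. So this is a Lipschitz class.

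For $z\in\{\pm1\}^\ell$, define $\theta(z)$ by $\theta(z)_i=\pi r$ if $z_i=-1$, with all other coordinates zero. Then $D(\theta(z))=0$ and $u_{\theta(z)}(t)=\clip(X_t)$, where $X=r^2Az$. If $z$ and $z'$ differ in $m$ places, then
\[
\|\theta(z)-\theta(z')\|^2=\pi^2r^2m\le C\alpha^2m/\sqrt n.
\]

\emph{Decoding.} Fix a scheme of tolerance $\alpha$. Draw $z$ uniformly, run the scheme at $\theta(z)$, and let $a\in\R^\ell$ collect the first $\ell$ actions. We have $|X_t-\clip X_t|\le X_t^2/2$ and $\ev X_t^4\le3\gamma^4$. By the triangle inequality in $L^2$,
\[
\ev(a_t-X_t)^2\le(\alpha+\gamma^2)^2=4\gamma^4.
\]
Let $\widehat z\in\{\pm1\}^\ell$ be the sign vector of $A^Ta$, with ties broken by a fixed rule, and let $\mathrm{ham}$ denote Hamming distance. Each wrong sign contributes at least one to
\[
\big\|A^Ta/(\ell r^2)-z\big\|^2=\|a-X\|^2/\gamma^2.
\]
Therefore
\begin{equation}\label{eq:decode}
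\ev\,\mathrm{ham}(\widehat z,z)\le4\gamma^2\ell=2^{-12}\ell.
\end{equation}

\emph{The event.} Draw a uniform $m$-element set $I$ of coordinates, independently of $z$. Let $z'$ be $z$ with the coordinates in $I$ flipped. Then $z'$ is also uniform and independent of $I$. Define
\[
E_{z,I}=\big\{\mathrm{ham}(\widehat z,z')\le\ell/512,\ \text{ and }\widehat z_i=z'_i\text{ for at least $m/2$ indices }i\in I\big\}.
\]

Suppose the scheme is run at $\theta(z')$. Then $I$ is independent of $(z',\widehat z)$, and~\eqref{eq:decode} holds with $z'$ in place of $z$. Applying Markov's inequality to each of the two conditions,
\[
\ev_{z,I}\,p_{\theta(z')}(E_{z,I}^c)\le512\cdot2^{-12}+2\cdot2^{-12}<1/6.
\]

Suppose instead that it is run at $\theta(z)$. Then $I$ is independent of $(z,\widehat z)$. On $E_{z,I}$, the set $\{i:\widehat z_i\ne z_i\}$ has at most $\ell/512+m\le\ell/256$ elements, and it contains at least $m/2$ elements of $I$. For a fixed set of this size, a union bound shows that the latter has probability at most $2^m256^{-m/2}$. Thus
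\[
\ev_{z,I}\,p_{\theta(z)}(E_{z,I})\le8^{-m}.
\]

By Markov's inequality, $p_{\theta(z')}(E_{z,I})<1/2$ for less than a third of the pairs $(z,I)$, and $p_{\theta(z)}(E_{z,I})>4^{-m}$ for at most half of them. Any remaining pair proves the theorem.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:lower}]
By the Cauchy--Schwarz inequality and~\eqref{eq:kappa}, $p_{\theta'}(E)-p_\theta(E)\le\sqrt\kappa\,\|\theta'-\theta\|/2$. For $m=1$ the left side is at least $1/4$, which gives the bound on $\kappa$. The Cauchy--Schwarz inequality also gives $p_{\theta'}(E)^2\le d_2(p_{\theta'}\|p_\theta)\,p_\theta(E)$ when $p_{\theta'}\ll p_\theta$, and $d_2$ is infinite otherwise. Hence $d_2\ge4^{m-1}$.

For the last claim, consider two reward functions. One is zero everywhere. The other pays $\ind_E$ at the last step, which is possible because the state records the past actions. The laws of the actions are the same in the two cases, and the values of $J(\theta')$ differ by at least $1/2$. The data collected at $\theta$ coincide unless some trajectory falls in $E$, which has probability at most $N4^{-m}\le1/3$. The two probabilities of an error of at least $1/4$ therefore sum to at least $2/3$.
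\end{proof}

\end{document}
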